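# A Short Proof of the Error Bound for D-RIP Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D-RIP matching pursuit algorithm (DRMP) minimizes a loss over vectors that are $k$-sparse in a finite dictionary. We give a short proof of its error bound, for the version that selects atoms by inner products and prunes by best approximation. The dictionary is assumed to have restricted isometry constant $\delta<1$ of order $4k$, and the loss to be restricted strongly convex and smooth. The proof compares both the estimate and its pruned version with a single sparse vector, and it gives a contraction factor no larger than the published one. The published inequality follows for $\delta\le1/4$, which includes every case in which it is a contraction. For all $\delta<1$ it follows with a factor $(1-\delta)^{-1/2}$ in the additive term. An example shows that it is false without such a factor when $\delta$ is close to 1.

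**Keywords:** Sparse recovery, Matching pursuit, Restricted isometry, Restricted strong convexity

## 1. Introduction

Compressed sampling uses sparsity to recover a signal from few measurements. Many recovery problems of this kind take the form

$$\min_{x\in\mathbb R^n}\ \ell(x)\quad\text{subject to}\quad \|x\|_{0,D}\le k. \tag{1}$$

Here $D$ is a matrix with columns $d_1,\dots,d_N$, called atoms, and $N\ge 2k$. The quantity $\|x\|_{0,D}$ is the least number of atoms needed to represent $x$, and the feasible vectors are called $k$-sparse. The loss $\ell$ is differentiable, but it may be nonconvex. The standard example is $\ell(x)=\|\Phi x-f\|^2$, with a measurement matrix $\Phi$ and data $f$. All norms without a subscript are Euclidean.

Greedy methods for (1) include CoSaMP [2], GraSP [3] and gradient matching pursuit [4], [5], [6]. Tran Vu Kien, Nguyen Ngoc Minh and Nguyen Le Cuong [1] proposed the variant DRMP and stated a bound for its error at each iteration. Their argument follows the pattern of [2], as do those of [3] and [6]. It first bounds the part of the target that the selected atoms miss. It then converts this into a bound for the estimate, and finally loses a factor 2 in pruning.

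The proof below never estimates the missed part. It constructs a $k$-sparse vector $y$ of small loss in the span of the selected atoms. Since $y$ lies in that span, it competes with the estimate. Since $y$ is $k$-sparse, it also competes with the pruned vector. These two comparisons give the theorem.

Several ingredients come from earlier work. Moving coefficients to better atoms with suitable signs is the device used for Lemma 2 of [1]. We move only the missed coefficients of the target, which keeps the result $k$-sparse. The inequality obtained for $y$ is of the kind familiar for a hard-thresholded gradient step [8], [9], and it was observed in [3] that the merged support contains such a step. Comparisons of loss values were applied to two-stage methods in [7], for least squares with sign-valued signals, and in [8], with an enlarged sparsity level.

## 2. Matching pursuit algorithm

For an index set $\Omega$, let $C_\Omega$ be the span of the atoms $d_i$, $i\in\Omega$, and let $P_\Omega$ be the orthogonal projection onto it. Gradient matching pursuit starts from $x^0=0$ and $\Lambda=\varnothing$, or from any $x^0\in C_\Lambda$ with $|\Lambda|\le k$. It repeats the following steps for $t=0,1,\dots$

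- **Assign:** $u=\nabla\ell(x^t)$.
- **Identify:** choose $\Gamma$ to maximize $\|P_\Gamma u\|$ subject to $|\Gamma|\le2k$.
- **Combine:** $\hat\Gamma=\Gamma\cup\Lambda$.
- **Estimate:** let $b$ minimize $\ell$ on $C_{\hat\Gamma}$.
- **Remove:** choose a new $\Lambda$ to maximize $\|P_\Lambda b\|$ subject to $|\Lambda|\le k$.
- **Update:** $x^{t+1}=P_\Lambda b$.

Because $\|b-P_\Lambda b\|^2=\|b\|^2-\|P_\Lambda b\|^2$, the last two steps make $x^{t+1}$ a nearest $k$-sparse vector to $b$. For a general dictionary, the Identify step requires a search over subsets. DRMP replaces that search by a sort.

## 3. The DRMP algorithm and its error bound

We make two assumptions throughout. The first is the restricted isometry property: for some $\delta\in[0,1)$ and every $\alpha$ with at most $4k$ nonzero entries,

$$(1-\delta)\|\alpha\|^2\le\|D\alpha\|^2\le(1+\delta)\|\alpha\|^2. \tag{2}$$

The second is restricted strong convexity and smoothness: for $j\in\{k,2k,4k\}$ there are positive constants $\tau_j^\pm$ such that

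$$\tau_j^-\|z-x\|^2\le \ell(z)-\ell(x)-\langle\nabla\ell(x),z-x\rangle\le\tau_j^+\|z-x\|^2 \tag{3}$$

whenever $x,z\in C_\Omega$ for some $|\Omega|\le j$. In particular, the minimizer $b$ exists and is unique. Taking $x=0$ and $z=d_1$ shows that every upper constant is at least every lower constant. Put

$$\kappa=\frac{1+\delta}{1-\delta},\qquad \epsilon(\hat x)=\max_i|\langle\nabla\ell(\hat x),d_i\rangle|.$$

**Algorithm DRMP.** Run the algorithm of Section 2 with the following step in place of its Identify step.

- **Identify:** let $\Gamma$ consist of the indices of the $2k$ largest values $|\langle u,d_i\rangle|$, with ties broken arbitrarily.

The listing of DRMP in [1] duplicates the listing of the earlier algorithm, although the text says that inner products replace projections. We have taken the rules that the proof in [1] uses: ranking by inner products in its Lemma 2, and best approximation in its inequality (5). Remarks 2 and 3 settle the other natural readings of the Remove step.

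The theorem of [1] asserts that, for a solution $\hat x$ of (1),

$$\|x^{t+1}-\hat x\|\le\varphi\,\|x^t-\hat x\|+\epsilon(\hat x)\sqrt k\left(\frac{\sqrt2+1}{\tau_{4k}^-}+\frac{3}{2\sqrt{\tau_{4k}^-\tau_{4k}^+}}\right), \tag{4}$$

where

$$\varphi=\sqrt{2\,\frac{1+\delta}{(1-\delta)^2}\,\frac{\tau_k^+\big((1+\delta)\tau_{2k}^+-(1-\delta)\tau_{2k}^-\big)}{(\tau_{4k}^-)^2}}.$$

We prove the following.

**Theorem.** *Assume (2) and (3), and let $\hat x$ be $k$-sparse. Put $q=3k$ if $\hat x$ solves (1), and $q=4k$ otherwise. Then the iterates of DRMP satisfy*

$$\|x^{t+1}-\hat x\|\le\psi\,\|x^t-\hat x\|+\frac{(\sqrt2+1)\sqrt q}{2\tau_{4k}^-\sqrt{1-\delta}}\,\epsilon(\hat x),\qquad \psi=\sqrt{\frac{2(\kappa\tau_{2k}^+-\tau_{2k}^-)}{\tau_{4k}^-}}. \tag{5}$$

**Corollary.** *Assume (2) and (3), and let $\hat x$ solve (1). Then $\psi\le\varphi$, and the following hold.*

*(a) If $\delta\le1/4$, and in particular if $\varphi\le1$, then (4) holds, even without the second summand in its parentheses.*

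*(b) For every $\delta<1$, inequality (4) holds with $\epsilon(\hat x)/\sqrt{1-\delta}$ in place of $\epsilon(\hat x)$.*

The factor $(1-\delta)^{-1/2}$ appears in Lemma 1 of [1] but is absent from (4). The Example in Section 4 shows that it cannot be dropped for all $\delta<1$.

## 4. Proof of the theorem

Fix an iteration. Write $x=x^t$ and $E=\|x-\hat x\|$, and let $\Lambda$ denote the set held at the start of the iteration. Then $x=D\xi$ with $\xi$ supported in $\Lambda$. Also write $\hat x=D\alpha$, with $\alpha$ supported in a set $T$ of size at most $k$.

**Lemma.** *There is a $k$-sparse vector $y\in C_{\hat\Gamma}$ such that*

$$\ell(y)-\ell(\hat x)\le(\kappa\tau_{2k}^+-\tau_{2k}^-)E^2. \tag{6}$$

We first deduce the theorem and then prove the lemma.

**Proof of the theorem.** Put

$$A=\|y-b\|,\qquad B=\|b-\hat x\|,\qquad s=\frac{\sqrt q\,\epsilon(\hat x)}{2\tau_{4k}^-\sqrt{1-\delta}}.$$

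Since $b$ minimizes $\ell$ on $C_{\hat\Gamma}$, the gradient $\nabla\ell(b)$ is orthogonal to $y-b$. Hence (3) gives

$$\tau_{4k}^-A^2\le\ell(y)-\ell(b). \tag{7}$$

Next, $b-\hat x=Dc$ with $c$ supported in $\hat\Gamma\cup T$, a set of size at most $4k$. At most $q$ indices of this set have $\langle\nabla\ell(\hat x),d_i\rangle\neq0$, because a solution of (1) minimizes $\ell$ on $C_T$. By Cauchy–Schwarz and (2),

$$|\langle\nabla\ell(\hat x),b-\hat x\rangle|\le\epsilon(\hat x)\sqrt q\,\|c\|\le2\tau_{4k}^-sB.$$

So (3) also gives

$$\tau_{4k}^-(B^2-2sB)\le\ell(b)-\ell(\hat x). \tag{8}$$

Add (7) and (8). The term $\ell(b)$ cancels, and (6) yields

$$A^2+(B-s)^2\le\tfrac12\psi^2E^2+s^2. \tag{9}$$

Finally, $y$ is $k$-sparse and $x^{t+1}$ is a nearest $k$-sparse vector to $b$, so $\|x^{t+1}-b\|\le A$. By Cauchy–Schwarz and (9),

$$\|x^{t+1}-\hat x\|\le A+(B-s)+s\le\sqrt{\psi^2E^2+2s^2}+s\le\psi E+(\sqrt2+1)s.$$

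This is (5). ∎

**Proof of the lemma.** Let $R=T\cup\Lambda$, and let $S=T\setminus\hat\Gamma$ be the set of missed indices. Since $|R|\le2k=|\Gamma|$, we have $|S|\le|R\setminus\Gamma|\le|\Gamma\setminus R|$. Choose an injection $\pi:S\to\Gamma\setminus R$.

Form $\eta$ from $\alpha$ by moving each entry $\alpha_i$, $i\in S$, to the empty position $\pi(i)$, with its sign chosen so that $\eta_{\pi(i)}\langle u,d_{\pi(i)}\rangle\le0$. Then $y=D\eta$ is $k$-sparse and lies in $C_{\hat\Gamma}$.

For $i\in S$, the Identify step chose $\pi(i)$ and did not choose $i$. Therefore

$$\langle u,y-\hat x\rangle\le\sum_{i\in S}|\alpha_i|\big(|\langle u,d_i\rangle|-|\langle u,d_{\pi(i)}\rangle|\big)\le0.$$

The vector $\xi$ vanishes on $S\cup\pi(S)$, so $\|\eta-\xi\|=\|\alpha-\xi\|$. By (2), this gives $\|y-x\|^2\le\kappa E^2$. Each of the pairs $x,y$ and $x,\hat x$ involves at most $2k$ atoms, so (3) gives

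$$\ell(y)\le\ell(x)+\langle u,y-x\rangle+\kappa\tau_{2k}^+E^2,\qquad \ell(\hat x)\ge\ell(x)+\langle u,\hat x-x\rangle+\tau_{2k}^-E^2.$$

Subtracting proves (6). ∎

**Proof of the corollary.** From the definitions,

$$\varphi^2=\kappa\,\frac{\tau_k^+}{\tau_{4k}^-}\,\psi^2\ge\kappa\psi^2\ge2\kappa(\kappa-1). \tag{10}$$

Thus $\psi\le\varphi$, and (b) follows from $\sqrt q\le2\sqrt k$. If $\delta\le1/4$, then $\sqrt{3k}\le2\sqrt{k(1-\delta)}$, so (5) implies (4) without its last summand. If $\delta>1/4$, then $\kappa>5/3$, and (10) gives $\varphi>1$. This proves (a). ∎

The proof is now complete. The rest of this section concerns the scope of the statement.

**Example (inequality (4) fails for $\delta$ near 1).** Take $k=1$, $0<\theta<\pi/2$, and the unit atoms

$$d_1=(1,0,0),\qquad d_2=(\cos\theta,\sin\theta,0),\qquad d_3=(0,0,1).$$

Then (2) holds with $\delta=\cos\theta$. Let

$$\ell(x)=(x_1+x_2+x_3-1)^2+(x_1+x_3-2)^2+(x_2+1)^2+x_3^2.$$

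This is a strictly convex quadratic, so (3) holds with constants independent of $\theta$. Its minima on the lines spanned by $d_1,d_2,d_3$ are $3/2$, $\;6-9\cos^2\theta/(2+\sin2\theta)$ and $3$, respectively. The unique solution of (1) is therefore $\hat x=(3/2,0,0)$. Here $\nabla\ell(\hat x)=(0,3,0)$, so $\epsilon(\hat x)=3\sin\theta$.

At $x^0=0$ the gradient is $(-6,0,-6)$. Hence $\Gamma=\{1,3\}$ and $x^1=b=\hat x$. In the next iteration $\hat\Gamma\supseteq\{1,2\}$, so $b$ is the global minimizer $(2,-1,0)$, and $x^2=(2,0,0)$.

For $t=1$, the left side of (4) is thus $1/2$, while the right side is a fixed multiple of $\sin\theta$. So (4) fails for small $\theta$. Since $\epsilon(\hat x)=3\sqrt{1-\delta^2}$, the order $(1-\delta)^{-1/2}$ in (5) cannot be improved as $\delta\to1$.

**Remark 1 (targets that are only feasible).** The Corollary remains true for every $k$-sparse $\hat x$. Only (a) needs an argument.

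Put $h=B-A$ and $\mu=\sqrt{2\delta}$. Since $\|\eta-\alpha\|^2\le2\|\alpha-\xi\|^2$, we have $h^2\le\|y-\hat x\|^2\le2\kappa E^2$. As $\kappa-1\ge2\delta$, inequality (10) gives $\mu|h|\le\varphi E$. By (9),

$$(A+B-s)^2=2A^2+2(B-s)^2-(h-s)^2\le\varphi^2E^2+s^2+2sh-h^2.$$

Moreover, $2sh-h^2\le2s\mu h+(1-\mu)^2s^2\le2s\varphi E+(1-\mu)^2s^2$. Hence

$$A+B\le\varphi E+\Big(1+\sqrt{1+(1-\mu)^2}\Big)s.$$

For $0\le\mu\le1/\sqrt2$, the coefficient of $s$ is at most $(\sqrt2+1)\sqrt{1-\mu^2/2}$. Indeed, the former is convex in $\mu$, the latter is concave, and the inequality holds at both endpoints. With $q=4k$, this is (a).

**Remark 2 (pruning by coefficients).** Write $b=D\beta$ with $\beta$ supported in $\hat\Gamma$. A cheaper Remove step chooses the indices $\Lambda'\subseteq\hat\Gamma$ of the $k$ largest $|\beta_i|$. Let $\beta'$ be $\beta$ with all other entries set to zero. Whether $x^{t+1}$ is $P_{\Lambda'}b$ or $D\beta'$, we have

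$$\|x^{t+1}-b\|\le\sqrt{1+\delta}\,\|\beta-\beta'\|\le\sqrt{1+\delta}\,\|\beta-\eta\|\le\sqrt\kappa\,A.$$

Cauchy–Schwarz, (9) and (10) then give

$$\|x^{t+1}-\hat x\|\le\sqrt\kappa\,A+B\le\varphi E+(1+\sqrt{1+\kappa})\,s.$$

Suppose that $\hat x$ solves (1) and $\varphi\le1$. Then (10) gives $\kappa\le(1+\sqrt3)/2$. Since $1/(1-\delta)=(1+\kappa)/2$, the last term is at most $2.4\,\epsilon(\hat x)\sqrt k/\tau_{4k}^-$. So (4) holds for this rule too under these conditions.

**Remark 3 (pruning by inner products).** If the Remove step keeps the indices of the $k$ largest $|\langle b,d_i\rangle|$, then (4) is false even when $\varphi<1$. In $\mathbb R^4$, take $k=2$ and $\delta=0.1$, with atoms

$$e_1,\qquad e_2,\qquad \delta e_1+\sqrt{1-\delta^2}\,e_3,\qquad e_4.$$

Let $\hat x=e_1+(\delta/2)e_2$ and $\ell(x)=\|x-\hat x\|^2$. Then $\tau_j^\pm=1$, $\epsilon(\hat x)=0$ and $\varphi<1$. Every iteration has $b=\hat x$, keeps the first and third atoms, and returns $e_1$. The error stays at $\delta/2$, contrary to (4).

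## 5. Conclusion

Under (2) and (3), the error bound for DRMP follows from one exchange of atoms and the sum of two convexity inequalities. The argument gives the published inequality (4) for $\delta\le1/4$, and so whenever (4) is a contraction. For all $\delta<1$ it gives (4) with a correction that is necessary as $\delta\to1$. It also improves the rate: for an orthonormal dictionary and common constants with ratio $K=\tau^+/\tau^-$, the factor $\sqrt{2K(K-1)}$ becomes $\sqrt{2(K-1)}$, which is below 1 for $K<3/2$.

## References

[1] Tran Vu Kien, Nguyen Ngoc Minh and Nguyen Le Cuong. A development toward matching pursuit algorithm aims to reduce calculation mass in the process of the compessed sampling and errors in the signal recovery process. Journal of Science & Technology, 120:72–77, (2017).

[2] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal., 26:301–321, (2009).

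[3] S. Bahmani, B. Raj and P. Boufounos. Greedy sparsity-constrained optimization. J. Mach. Learn. Res., 14:807–841, (2013).

[4] N. Nguyen, S. Chin and T. D. Tran. A unified iterative greedy algorithm for sparsity-constrained optimization. Manuscript; cited through the account in [6].

[5] Ngoc Minh Nguyen and Nam Nguyen. An iterative greedy algorithm for sparsity-constrained optimization. Tạp chí nghiên cứu KH&CN quân sự, 40:109–117, (2015); cited through [1].

[6] N. Nguyen, D. Needell and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088, (2014).

[7] P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, (2011).

[8] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137, (2014).

[9] H. Liu and R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, (2018).
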